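\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\mathrm{OT}_\eps}
\newcommand{\sink}{\mathsf{S}_\eps}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\bf Generalization of Sinkhorn GANs via Local Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
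\noindent Generative models are often trained by minimizing a Sinkhorn divergence to the data. Luise, Pontil and Ciliberto showed that, when the generator and the latent distribution are learned together, the resulting estimator converges at rate $n^{-1/2}$ with a constant that does not involve the ambient dimension. Their proof combines high-order derivative estimates for the dual potentials with metric entropy and chaining. We give a short proof that needs none of these tools. On a small cell of the latent space, every potential is a power series with summable coefficients, so the variance formula for a sample mean controls all potentials at once. The argument applies to generators that are only Lipschitz, and it improves the dependence on the regularization parameter.
\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) represents a distribution on $\R^d$ as the image of a latent distribution on $\R^k$ under a generator. Since $k$ is typically much smaller than $d$, one would like statistical guarantees that depend on $k$ alone. Luise, Pontil and Ciliberto \cite{lpc} obtained such a guarantee for the estimator that minimizes the Sinkhorn divergence over both the generator and the latent distribution. They compose the dual potentials with the generator and bound about $k/2$ derivatives of the composition. They then apply the argument of Mena and Niles-Weed \cite{mnw}, which rests on covering numbers of H\"older classes and on Dudley's entropy integral.

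The sample complexity of entropic transport has been approached in several other ways. Genevay et al.\ \cite{genevay} treat compact supports, using derivative estimates to place the potentials in a Sobolev ball. Groppe and Hundrieser \cite{gh} obtain adaptation to the intrinsic dimension through metric entropy. Reshetova et al.\ \cite{reshetova} allow Lipschitz generators in Sinkhorn GANs, with constants that depend on $d$. Rigollet and Stromme \cite{rs} and Stromme \cite{stromme} replace empirical process theory by concavity of the dual problem; see \cite{hw,gns,low} for later developments. This last line of work concerns a fixed pair of population measures. It does not directly cover a GAN, where one of the two measures is selected using the data.

In this work we prove the theorem of \cite{lpc} from Sinkhorn duality and elementary inequalities. We keep the error decomposition of \cite{lpc} and the Jensen bounds on the potentials from \cite{mnw}. We replace the rest by a power series expansion on cells whose size is proportional to the regularization parameter, a scale identified in \cite{stromme}. The ingredients of this step have precedents. Logarithms of Gaussian mixtures are expanded in moment tensors in \cite{kb}. Bounding a supremum by the norm of a vector-valued mean is standard for kernel classes \cite{bm,genevay}. Summing over cubes weighted by their mass is a device from empirical process theory \cite{vdv}. Our treatment of the logarithm is the elementary case of the Wiener--L\'evy theorem. We are not aware of an earlier proof that combines them in this way.

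\textbf{Contributions.} We provide: $i)$ a proof of the learning rate of \cite{lpc} without differentiation, symmetrization, covering of function classes or chaining; $ii)$ its extension to Lipschitz generators, bounded or not; $iii)$ a constant that is valid for all values of the parameters. The constants printed in \cite{lpc} fail for large regularization, and we recover them in the range $\tau,L,\sigma\ge1\ge\eps$.

Sec.~\ref{sec:background} fixes the setting and Sec.~\ref{sec:potentials} explains the main idea. Sec.~\ref{sec:theory} states the results and Sec.~\ref{sec:conclusions} concludes. The complete proof of the main theorem is in Appendices~\ref{app:technical} and~\ref{app:rates}.

\section{Background}\label{sec:background}

Let $\Z\subset\R^k$ and $\X\subset\R^d$ be Borel sets containing the origin. All norms are Euclidean. We write $T_\#\eta$ for the pushforward of $\eta$ by $T$, and $C_k$ for a constant that depends only on $k$ and may change between occurrences.

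\paragraph{Sinkhorn divergence.} For $\eps>0$ and probability measures $\mu,\nu$ on $\R^d$ with finite second moments, let
\begin{align*}
\ot(\mu,\nu)&=\min_{\pi}\ \int\|x-y\|^2\,d\pi(x,y)+\eps\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),\\
\sink(\mu,\nu)&=\ot(\mu,\nu)-\tfrac12\ot(\mu,\mu)-\tfrac12\ot(\nu,\nu),
\end{align*}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

\paragraph{Dual formulation.} The only transport result used to prove our theorem is classical duality (see \cite{csiszar}, \cite[Sec.~4]{nutz} or \cite[Sec.~1.2]{mnw}). Writing $p(x,y)=e^{(u(x)+v(y)-\|x-y\|^2)/\eps}$, it states that
\begin{equation}\label{eq:dual}
\ot(\mu,\nu)=\max_{u\in L^1(\mu),\,v\in L^1(\nu)}\ \int u\,d\mu+\int v\,d\nu-\eps\int (p-1)\,d(\mu\otimes\nu),
\end{equation}
and that the maximum is attained by a pair of \emph{potentials} satisfying
\begin{equation}\label{eq:marginals}
\int p(x,y)\,d\nu(y)=1\quad\mu\text{-a.e.},\qquad\qquad \int p(x,y)\,d\mu(x)=1\quad\nu\text{-a.e.}
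\end{equation}

\paragraph{The joint GAN estimator.} Let $\T$ be a set of generators $T:\Z\to\X$ and $\hh$ a set of probability measures on $\Z$. Given the empirical measure $\rho_n$ of $n$ i.i.d.\ samples from a target $\rho$, the estimator is any measurable choice of
\begin{equation}\label{eq:erm}
(\hat T,\hat\eta)\in\operatorname*{argmin}_{T\in\T,\,\eta\in\hh}\ \sink(T_\#\eta,\rho_n).
\end{equation}
In \cite{lpc}, $\hh$ is contained in the sub-Gaussian class
\[
\G_\sigma(\Z)=\Big\{\eta:\ \int e^{\|z\|^2/(2k\sigma^2)}\,d\eta(z)\le2\Big\}.
\]
The set $\T$ is contained in $C^s_{\tau,L}(\Z,\X)$ with $s=\lceil k/2\rceil+1$. This is the set of $L$-Lipschitz maps with $T(0)=0$ in the ball of radius $\tau$ of $C^s$, so that $T$ and its partial derivatives up to order $s$ are bounded by $\tau$.

\section{The Complexity of Sinkhorn Potentials}\label{sec:potentials}

The difficulty in analyzing \eqref{eq:erm} is that the relevant potentials depend on the sample. We therefore need to bound $\int v\,d(\rho_n-\rho)$ over a whole class of functions $v$. By \eqref{eq:marginals}, the function $(\|y\|^2-v(y))/\eps$ is the logarithm of a Laplace transform, and we work with this structure directly.

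\begin{definition}
For $\kappa>0$, let $\F_\kappa$ be the set of $h:\R^d\to\R$ with $h(0)=0$ and the following property. For every $y_0\in\R^d$ there is a probability measure $m$ on $\R^d$ such that, for all $y$,
\begin{equation}\label{eq:class}
h(y)=h(y_0)+\log\int e^{\scal{x}{y-y_0}}\,dm(x),
\qquad
\int\exp\Big(\frac{\|x\|}{\kappa(1+\|y_0\|)}\Big)\,dm(x)\le2 .
\end{equation}
\end{definition}

The second condition gives $\int\|x\|\,dm\le\kappa(1+\|y_0\|)$. Jensen's inequality in the first then gives $h(y)-h(y_0)\ge-\kappa(1+\|y_0\|)\|y-y_0\|$. Taking either point to be the origin, we obtain
\begin{equation}\label{eq:growth}
|h(y)|\le\kappa\|y\|(1+\|y\|)\qquad\text{for all } h\in\F_\kappa,\ y\in\R^d .
\end{equation}

The Laplace transform in \eqref{eq:class} is a linear function of the tensor powers of $y-y_0$. Its empirical error is thus controlled by the empirical errors of these powers, which do not depend on $m$. Near $y_0$ the transform is close to $1$, and the series of $\log(1+w)$ passes the same property to $h$. The expansion has to be local: the Taylor series of $\log\cosh(\lambda y)$ at the origin has radius $\pi/(2\lambda)$. We will therefore cut the latent space into cells of size about $1/\kappa$. The dimension $k$ enters through the number of cells, and $d$ does not enter at all.

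\section{Learning with Lipschitz Generators}\label{sec:theory}

The following theorem applies in particular to every $\T\subset C^s_{\tau,L}(\Z,\X)$.

\begin{theorem}\label{thm:main}
Let $\eps,\sigma,L>0$ and $\tau\in(0,\infty]$. Let $\hh\subset\G_\sigma(\Z)$, and let $\T$ be a set of $L$-Lipschitz maps $T:\Z\to\X$ with $T(0)=0$ and $\sup_z\|T(z)\|\le\tau$. Suppose that $\rho=T^*_\#\eta^*$ with $T^*\in\T$ and $\eta^*\in\hh$. Then the estimator \eqref{eq:erm} satisfies
\[
\E\,\sink(\hat T_\#\hat\eta,\rho)\le\frac{C_k\,M\,(1+M/\eps)^{k/2}}{\sqrt n},
\]
where $M=\min\{\tau R,\ R^2+R^4/\eps\}$ and $R=\sqrt{2k}\,L\sigma$.
\end{theorem}

Three features of Thm.~\ref{thm:main} should be noted: $i)$ the bound is independent of $d$; $ii)$ the generators need not be differentiable, so ReLU networks are allowed; $iii)$ the bound is finite for $\tau=\infty$, so neither the target nor the generated measures need to have bounded support.

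\begin{proof}[Sketch of the proof]
Optimality of the estimator and duality bound the error by $\eps\int(h_1-h_2)\,d(\rho_n-\rho)$, where $h_1,h_2\in\F_\kappa$ (Lemma~\ref{lem:potentials}). On a small cell $Q$, the power series expansion controls all of $\F_\kappa$ by one random variable of mean at most $2\sqrt{\eta^*(Q)/n}$ (Lemma~\ref{lem:cell}). The Cauchy--Schwarz inequality sums these contributions (Lemma~\ref{lem:sum}).
\end{proof}

\paragraph{Recovering the original constants.} The main theorem of \cite{lpc} is printed with the constant $C_k\mathsf c_1$ in Sec.~4 of that paper, and with $C_k\mathsf c_2$ in its formal version in Appendix~D. Setting $\alpha=\lceil5k/2\rceil+6$ and $\beta=\lceil5k/4\rceil+3$, these are
\[
\mathsf c_1=1+\tau^kL^{\lceil3k/2\rceil+1}\sigma^\alpha\eps^{-\beta},
\qquad
\mathsf c_2=(\tau L)^{\lceil k/2\rceil+1}\big(1+L^{k+2}(1+\sigma^\alpha)\eps^{-\beta}\big).
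\]
The proof in \cite{lpc} adopts the convention $\tau,L\ge1$, and we do the same here.

\begin{corollary}\label{cor:original}
In the setting of Thm.~\ref{thm:main}, let $\T\subset C^s_{\tau,L}(\Z,\X)$ with $\tau,L\ge1$. If $\eps\le1\le\sigma$, then
\[
\sqrt n\ \E\,\sink(\hat T_\#\hat\eta,\rho)\ \le\ C_k\,\tau^{\frac{k+1}2}(L\sigma)^{\frac{k+5}2}\eps^{-\frac{k+1}2}\ \le\ C_k\min\{\mathsf c_1,\mathsf c_2\}.
\]
For arbitrary $\eps,\sigma>0$, the left-hand side is at most $C_k\max\{1,\eps\}\,\mathsf c_2$.
\end{corollary}

The qualifications on $\eps$ and $\sigma$ cannot simply be dropped. Appendix~\ref{app:constants} shows that both printed constants fail for large $\eps$, and that $\mathsf c_1$ fails for small $\sigma$. The factor $\eps$ in the last bound is present in \cite[Cor.~1]{mnw} and is omitted in \cite{lpc}.

\section{Conclusions}\label{sec:conclusions}

We derived the learning rate of Sinkhorn GANs from the fact that the dual potentials are, up to a quadratic, logarithms of Laplace transforms. Because the expansion takes place in the target space, the generator only has to map small cells to small sets, and its higher derivatives play no role. We do not claim that the dependence on $\eps$ is optimal. For estimating the cost between two fixed measures on a cube, the optimal dependence was recently found up to logarithms \cite{low}. The corresponding question for \eqref{eq:erm} is a natural next step.

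\appendix
\numberwithin{equation}{section}

\section*{\LARGE Supplementary Material}

\begin{itemize}
\item Appendix~\ref{app:technical} proves the three lemmas.
\item Appendix~\ref{app:rates} deduces Thm.~\ref{thm:main}.
\item Appendix~\ref{app:constants} compares our constant with those of \cite{lpc}. It is not needed for Thm.~\ref{thm:main}.
\end{itemize}

\section{Technical results}\label{app:technical}

We begin by choosing units. Divide latent points by $\sqrt{2k}\,\sigma$, target points and $\tau$ by $R$, and $\eps$ by $R^2$. This divides both $\sink$ and $M$ by $R^2$, so the statement of Thm.~\ref{thm:main} is unchanged. In this appendix and the next we may therefore assume that the generators are $1$-Lipschitz, that $M=\min\{\tau,\,1+1/\eps\}$, and that
\begin{equation}\label{eq:units}
\int e^{\|x\|^2}\,d(T_\#\eta)(x)\le\int e^{\|z\|^2}\,d\eta(z)\le2\qquad\text{for all }T\in\T,\ \eta\in\hh .
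\end{equation}
In particular, each $T_\#\eta$ has second moment at most $1$ and fourth moment at most $2$.

\begin{lemma}[Potentials]\label{lem:potentials}
Let $\mu=T_\#\eta$ with $T\in\T$ and $\eta\in\hh$, and let $\nu$ have second moment at most $4$. Set $\kappa=20M/\eps$. There is $h\in\F_\kappa$ such that, for every probability measure $\nu'$ with finite second moment,
\[
\ot(\mu,\nu)-\ot(\mu,\nu')\le\int\big(\|y\|^2-\eps h(y)\big)\,d(\nu-\nu')(y).
\]
\end{lemma}

\begin{proof}
Take potentials $(u,v)$ for $(\mu,\nu)$, shifted so that $\int v\,d\nu=0$. Then $\int u\,d\mu=\ot(\mu,\nu)\ge0$. By \eqref{eq:marginals} and Jensen's inequality,
\[
u(x)\le\int\|x-y\|^2\,d\nu(y)\le(\|x\|+2)^2\qquad\mu\text{-a.e.}
\]
Together with \eqref{eq:units}, this shows that $-\eps\log\int e^{(u(x)-\|x-y\|^2)/\eps}\,d\mu(x)$ is finite for every $y\in\R^d$. It equals $v(y)$ for $\nu$-a.e.\ $y$, and we take it as the definition of $v$ everywhere. Now $p(\cdot,y)\mu$ is a probability measure for every $y$, and Jensen's inequality gives $v(y)\le(\|y\|+1)^2$. Hence, for $\mu$-a.e.\ $x$ and all $y$,
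\begin{equation}\label{eq:density}
\eps\log p(x,y)\le(\|x\|+2)^2+(\|y\|+1)^2-(\|x\|-\|y\|)^2\le5(1+\|x\|)(1+\|y\|).
\end{equation}

Set $h(y)=(\|y\|^2-v(y)+v(0))/\eps$ and fix $y_0$. Integrating the identity
\[
e^{h(y)-h(y_0)}\,p(x,y)=e^{\scal{2x/\eps}{y-y_0}}\,p(x,y_0)
\]
against $\mu$ gives the first condition in \eqref{eq:class}, with $m$ the image of $p(\cdot,y_0)\mu$ under $x\mapsto2x/\eps$. With $t=5M(1+\|y_0\|)$, the second condition reads
\[
\int e^{\|x\|/(2t)}\,p(x,y_0)\,d\mu(x)\le2 .
\]
If $M=\tau$, this holds because $\|x\|\le\tau\le t$ for $\mu$-a.e.\ $x$. Otherwise $M=1+1/\eps$, so $t\ge5$. Then \eqref{eq:density}, the inequality $2t\|x\|\le t^2+\|x\|^2$ and \eqref{eq:units} give
\[
\int e^{t\|x\|}\,p(x,y_0)\,d\mu(x)\le\int e^{t+2t\|x\|}\,d\mu(x)\le2e^{t+t^2}\le4^{t^2},
\]
and the condition follows from Jensen's inequality for the power $1/(2t^2)$. Thus $h\in\F_\kappa$.

Finally, $v\in L^1(\nu')$ by \eqref{eq:growth}, and $\int p\,d(\mu\otimes\nu')=1$. Testing \eqref{eq:dual} for $(\mu,\nu')$ with $(u,v)$ yields
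\[
\ot(\mu,\nu')\ge\int u\,d\mu+\int v\,d\nu'=\ot(\mu,\nu)-\int v\,d(\nu-\nu').
\]
This is the claim, since $v(y)$ and $\|y\|^2-\eps h(y)$ differ by a constant.
\end{proof}

Without changing the law of the sample, we write $\rho_n=T^*_\#\eta^*_n$, where $\eta^*_n$ is the empirical measure of $n$ i.i.d.\ draws from $\eta^*$. Let $\Delta=\eta^*_n-\eta^*$. We view tensors of order $j$ as vectors in $\R^{d^j}$, so that $\scal{a\otimes b}{a'\otimes b'}=\scal{a}{a'}\scal{b}{b'}$ and $\|a\otimes b\|=\|a\|\|b\|$.

\begin{lemma}[One cell]\label{lem:cell}
Let $Q\subset\Z$ be a Borel set on which $\|T^*(z)-y_0\|\le r$, where $r>0$ and $\theta:=2r\kappa(1+\|y_0\|)\le\frac12$. There is a random variable $W_Q\ge0$ with $\E W_Q\le2\sqrt{\eta^*(Q)/n}$ such that
\[
\Big|\int_Q h\circ T^*\,d\Delta\Big|\le\big(|h(y_0)|+2\theta\big)\,W_Q\qquad\text{for all }h\in\F_\kappa .
\]
\end{lemma}

\begin{proof}
Let $\xi(z)=(T^*(z)-y_0)/(2r)$, so that $\|\xi\|\le\frac12$ on $Q$. With $\xi^{\otimes0}=1$, define
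\[
W_Q=\sum_{j\ge0}\Big\|\int_Q\xi^{\otimes j}\,d\Delta\Big\| .
\]
The $j$-th integral is the centered average of $n$ independent copies of $\mathbf 1_Q\,\xi^{\otimes j}$. Its expected squared norm is therefore at most $4^{-j}\eta^*(Q)/n$. Taking square roots and summing gives the bound on $\E W_Q$.

Let $h\in\F_\kappa$, and let $m$ be as in \eqref{eq:class}. Expanding the exponential, we have $h\circ T^*=h(y_0)+\log(1+w)$ on $Q$, where
\[
w=\sum_{j\ge1}\scal{a_j}{\xi^{\otimes j}},\qquad a_j=\frac1{j!}\int(2rx)^{\otimes j}\,dm(x).
\]
The expansion converges absolutely. Indeed, \eqref{eq:class} and the convexity inequality $e^{\theta t}-1\le\theta(e^t-1)$ give
\[
\sum_{j\ge1}\|a_j\|\le\int\big(e^{2r\|x\|}-1\big)\,dm(x)\le\theta .
\]
For every integer $q\ge1$, multiplying out the series gives
\[
w^q=\sum_{j_1,\dots,j_q\ge1}\scal{a_{j_1}\otimes\dots\otimes a_{j_q}}{\xi^{\otimes(j_1+\dots+j_q)}},
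\qquad\text{so}\qquad
\Big|\int_Qw^q\,d\Delta\Big|\le\theta^q\,W_Q .
\]
Since $|w|\le\frac12$ on $Q$, we may integrate $\log(1+w)=\sum_{q\ge1}(-1)^{q-1}w^q/q$ term by term. It contributes at most $\sum_{q\ge1}\theta^qW_Q\le2\theta W_Q$. The constant $h(y_0)$ contributes at most $|h(y_0)|\,W_Q$.
\end{proof}

\begin{lemma}[Summing over cells]\label{lem:sum}
For every $\kappa>0$ there is a random variable $W$ such that
\[
\sup_{h\in\F_\kappa}\Big|\int h\,d(\rho_n-\rho)\Big|\le W
\qquad\text{and}\qquad
\E W\le\frac{C_k\,\kappa(1+\kappa)^{k/2}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
For $i\in\mathbb Z^k$, let $K_i=i+[0,1)^k$ and $b_i=1+\sqrt k+\|i\|$. Partition $K_i$ into $N_i^k$ equal cubes, with $N_i=\lceil4\sqrt k\,(1+\kappa)\,b_i\rceil$. Our cells are the nonempty intersections of these cubes with $\Z$.

For a cell $Q\subset K_i$, fix $y_0\in T^*(Q)$ and let $r=\sqrt k/N_i$. As $T^*$ is $1$-Lipschitz and $T^*(0)=0$, we have $\|T^*-y_0\|\le r$ on $Q$ and $1+\|y_0\|\le b_i$. Hence $2\theta\le\kappa/(1+\kappa)$, so Lemma~\ref{lem:cell} applies. Moreover, \eqref{eq:growth} gives $|h(y_0)|+2\theta\le\kappa b_i^2$. We can therefore take
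\[
W=\kappa\sum_{i\in\mathbb Z^k}b_i^2\sum_{Q\subset K_i}W_Q .
\]
On $K_i$ we have $\|z\|^2\ge\|i\|^2/2-k$, so $\eta^*(K_i)\le2e^{k-\|i\|^2/2}$ by \eqref{eq:units}. The Cauchy--Schwarz inequality over the cells of each $K_i$ then gives
\[
\E W\le\frac{2\kappa}{\sqrt n}\sum_ib_i^2\sqrt{N_i^k\,\eta^*(K_i)}
\le\frac{C_k\,\kappa(1+\kappa)^{k/2}}{\sqrt n}\sum_ib_i^{2+k/2}e^{-\|i\|^2/4}.
\]
The last series converges, and its sum depends only on $k$.
\end{proof}

\section{Learning Rates}\label{app:rates}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\hat\mu=\hat T_\#\hat\eta$ and $\kappa=20M/\eps$. Since $\rho$ is a competitor in \eqref{eq:erm},
\begin{align*}
\sink(\hat\mu,\rho)&\le\sink(\hat\mu,\rho)-\sink(\hat\mu,\rho_n)+\sink(\rho,\rho_n)\\
&=\big[\ot(\hat\mu,\rho)-\ot(\hat\mu,\rho_n)\big]+\big[\ot(\rho,\rho_n)-\ot(\rho,\rho)\big].
\end{align*}
On the event that $\rho_n$ has second moment at most $4$, Lemma~\ref{lem:potentials} applies to both brackets and provides $h_1,h_2\in\F_\kappa$. The terms in $\|y\|^2$ cancel, so Lemma~\ref{lem:sum} gives
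\[
\sink(\hat\mu,\rho)\le\eps\int(h_1-h_2)\,d(\rho_n-\rho)\le2\eps W .
\]
By Chebyshev's inequality, the complementary event has probability at most $2/(9n)$. There we use the product coupling, which gives $\sink(\hat\mu,\rho)\le\ot(\hat\mu,\rho)\le4\min\{\tau,1\}^2\le4M$. Altogether,
\[
\E\,\sink(\hat\mu,\rho)\le2\eps\,\E W+\frac Mn\le\frac{C_k\,M\,(1+M/\eps)^{k/2}}{\sqrt n}.\qedhere
\]
\end{proof}

\section{Comparison of Constants}\label{app:constants}

We return to the original units and write $\mathsf c=M(1+M/\eps)^{k/2}$.

\begin{proof}[Proof of Cor.~\ref{cor:original}]
Let $\eps\le1\le\sigma$. Then $1\le M\le\tau R$ and $M\le2R^4/\eps$, so
\[
\mathsf c\le C_k\,M^{\frac{k+1}2}M^{\frac12}\,\eps^{-\frac k2}\le C_k\,(\tau R)^{\frac{k+1}2}R^2\,\eps^{-\frac{k+1}2}.
\]
This is the first inequality. The second follows by comparing exponents, since for every $k\ge1$
\[
\tfrac{k+1}2\le\min\{k,\ \lceil k/2\rceil+1,\ \beta\},\qquad \tfrac{k+5}2\le\lceil3k/2\rceil+1\le\alpha .
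\]
For the last assertion we may assume $\sigma\ge1$, because raising $\sigma$ to $1$ enlarges $\G_\sigma(\Z)$ and at most doubles $\mathsf c_2$. Only the case $\eps>1$ remains. Since $k/2+1\le\beta\le\alpha$,
\[
\mathsf c\le\eps\,(1+\tau R/\eps)^{\frac k2+1}\le C_k\,\eps\,(\tau L)^{\frac k2+1}\big(1+(\sigma/\eps)^\beta\big)\le C_k\,\eps\,\mathsf c_2 .\qedhere
\]
\end{proof}

\paragraph{Bounds on derivatives only.} Suppose that $\tau$ is taken to bound only the derivatives of positive order, and not $T$ itself. Thm.~\ref{thm:main} still applies, with $M=R^2+R^4/\eps$. For $\tau,L,\sigma\ge1\ge\eps$ it gives $\mathsf c\le C_k(L\sigma)^{2k+4}\eps^{-k-1}$, which does not involve $\tau$. If $\Z$ is convex, we may replace $L$ by $\min\{L,\sqrt k\,\tau\}$, and this bound is again at most $C_k\mathsf c_2$.

\begin{example}[The printed constants need a restricted range]
Let $k=1$, $\Z=\R$ and $d=2n$. Fix a smooth $\phi:\R\to[0,1]$ supported in $(-2,2)$, with $\phi(0)=1$ and $|\phi'|\le1$. With $e_1,\dots,e_{2n}$ the standard basis and $t$ large, let $\T$ consist of the single map
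\[
T^*(z)=t\sum_{j=1}^{2n}\phi(z/t-4j)\,e_j .
\]
Let $\hh$ be the set of all probability measures on $\{4t,8t,\dots,8nt\}$, and let $\eta^*$ be uniform. The hypotheses of \cite{lpc} hold with $L=1$, $\tau=3t$ and $\sigma=8nt$. The target $\rho$ is uniform on the points $te_j$.

The measure $\rho_n$ belongs to the model, and it solves \eqref{eq:erm} because $\sink\ge0$ on compactly supported measures \cite{feydy}. It misses at least half of the atoms of $\rho$, so $\ot(\rho_n,\rho)\ge t^2$. The diagonal coupling bounds both $\ot(\rho,\rho)$ and $\ot(\rho_n,\rho_n)$ by $\eps\log(2n)$. Hence
\[
\sink(\rho_n,\rho)\ge t^2-\eps\log(2n).
\]
Here $\alpha=9$ and $\beta=5$. Take $\eps=t^{1.9}$ and let $t\to\infty$ with $n$ fixed. Then $\sigma^9\eps^{-5}\to0$, so $\mathsf c_1=o(t^2)$ and $\mathsf c_2\sim9t^2$. Either printed bound would force $\sqrt n\le9C_1$ for every $n$, which is impossible.

For small $\sigma$, take $\eps=n=1$, fix $t$, and shrink the latent space by a factor $\lambda\to0$. The error remains at least $t^2-\log2$, while the parameters become $\lambda\sigma$, $L/\lambda$ and $\tau/\lambda^2$. Thus $\mathsf c_1=1+O(\lambda^4)$, and the bound with $\mathsf c_1$ fails once $t$ is large.
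\end{example}

\end{document}
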